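# Without Equality, the Elimination of Quantifiers via the Least-Element ε Takes Factorial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth has shown that Bernays' explicit definitions of the quantifiers via Hilbert's ε give every formula a unique quantifier-free normal form. This normal form can be doubly exponentially long. We determine how far it can be shortened when ε picks the least witness in a well-ordering (and a fixed element if there is no witness), while neither the ordering nor equality is added to the language. Under this reading, every ε-free first-order formula of length $N$ has a quantifier-free equivalent of length $2^{O(N\log N)}$, with linear nesting depth of ε. The length bound is optimal up to the constant in the exponent: every quantifier-free, equality-free equivalent of $\exists x_1\ldots\exists x_n.\,P(x_1,\ldots,x_n)$ has at least $\lfloor e\cdot n!\rfloor$ atoms. This lower bound also holds for Hilbert's ε-calculus, with or without extensionality. Whether the upper bound extends to arbitrary choice functions is left open.

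## 1 Introduction

### 1.1 The Source of the Problem

In the proof of the first ε-theorem in [Hilbert & Bernays, 1939], quantifiers are removed by the explicit definitions

$$\exists x.\,A\;\Leftrightarrow\;A\{x\mapsto\varepsilon x.\,A\},\qquad\qquad \forall x.\,A\;\Leftrightarrow\;A\{x\mapsto\varepsilon x.\,\neg A\}.$$

Wirth [2016] proves that rewriting with these definitions is confluent and terminating. In his §3.4 he also warns that the result can be very large. Consider

$$B_n\;:=\;\exists x_1\ldots\exists x_n.\,P(x_1,\ldots,x_n).$$

For $n=1,2,3,4$, the normal form of $B_n$ has $2,\,6,\,42,\,1806$ atoms. In general it has at least $2^{2^{n-1}}$ atoms, and its ε-symbols are nested to depth $2^n-1$.

By confluence, no rewriting strategy can improve on this. So the question is whether some *other* quantifier-free formula says the same more briefly. We ask it in the language of [Wirth, 2016], which has no logical symbol for equality.

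### 1.2 Subject Matter

We answer the question for the reading of ε that is familiar from arithmetic: $\varepsilon x.\,A$ is the least element satisfying $A$, and a fixed default element if there is none. We admit arbitrary well-ordered domains, so every structure has such a reading. The ordering belongs only to the semantics, and no formula may mention it.

For equivalence under all these readings we prove the following.

1. Every ε-free formula of length $N$ has a quantifier-free equivalent of length $2^{O(N\log N)}$ and ε-depth $O(N)$, with no new predicate or function symbols (Theorem 3.5).
2. Every quantifier-free, equality-free equivalent of $B_n$ has at least $\lfloor e\cdot n!\rfloor$ atoms (Theorem 4.1). As $B_n$ has length $2n+1$, the bound in item 1 is optimal up to the constant in the exponent, over signatures of unbounded arity.
3. No other equality-free explicit definition of the single quantifier $\exists$ achieves item 1. In fact, none produces fewer atoms on $B_n$ than Bernays' definition does (Theorem 4.2).

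An equivalence provable in Hilbert's ε-calculus holds under every least-element reading. Items 2 and 3 therefore apply to that calculus as well. Item 1 is proved for least-element readings only.

### 1.3 How Can an Invisible Ordering Help?

Bernays' definition squares the length because it inserts a large term at all occurrences of a variable in an equally large formula. We must avoid doing this repeatedly.

For a block of existential quantifiers, Bernays computes each witness from the previous ones. With least elements, this dependence can be removed: the lexicographically least solution is also the least solution containing any one of its own components. Each component can thus reconstruct the whole solution, and can be defined separately (§2.2).

For alternating quantifiers we have to decide whether $\varepsilon x.\,A$ is a witness without inserting it into $A$. An atom that distinguishes the witness from the default element would show this, but the other arguments of that atom depend on the witness. We arrange that each of these arguments is either constant or determines an upper bound for the witness (§3.3). This suffices, because bounded quantifiers turn out to be cheap (§3.2).

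### 1.4 Earlier Work and Borrowed Ideas

The growth of Bernays' normal forms is discussed in [Wirth, 2011, Example 4.7], and that of Bourbaki's variant in [Mathias, 2002]. Work on the complexity of the ε-calculus, such as [Moser & Zach, 2006], uses the same translation. The recent survey [Baaz & Gamsakhurdia, 2026] still records a doubly exponential bound for translating derivations with it. We know of no published equality-free translation below this bound, and of no published factorial lower bound covering all translations.

The least-element reading is classical; cf. [Ackermann, 1940]. For the semantics of ε by choice functions, see [Zach, 2017]. Three known ideas enter our construction:

- Solving for each unknown separately, using solutions for one unknown less, follows the pattern of the symmetric form of Bekić's theorem on fixed points [Bekić, 1984].
- Defining identity as indiscernibility in a finite signature is a standard device; cf. [Quine, 1960, §47].
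- Lemma 3.3 is a definable variant of the Δ-system lemma; cf. [Erdős & Rado, 1960].

All proofs are given in full.

## 2 Background and Tools

### 2.1 Basic Notions and Notation

Terms and formulas are built from variables, function and predicate symbols, connectives, quantifiers, and ε. We identify them up to renaming of bound variables, and substitution avoids capture. A *quantifier-free* formula may contain ε.

The *length* $|E|$ of an expression $E$ is the number of nodes of its syntax tree. Its *ε-depth* $\operatorname{dp}(E)$ is the maximal number of nested ε-symbols. If terms of length at most $\ell$ and ε-depth at most $k$ are substituted for variables, the length grows by a factor of at most $\ell$, and the ε-depth by at most $k$. We write $[r]$ for $\{1,\ldots,r\}$.

An *ordered structure* is a first-order structure with domain $M$, together with a well-ordering $<$ of $M$ and a *default element* $d\in M$. In it, $\varepsilon x.\,A$ denotes the least element satisfying $A$ if there is one, and $d$ otherwise. We write $F\equiv G$ if $F$ and $G$ have the same truth value in all ordered structures under all assignments.

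Ordered structures satisfy the critical formulas $A\{x\mapsto t\}\Rightarrow A\{x\mapsto\varepsilon x.\,A\}$ and the axiom of extensionality for ε. Hence formulas that are provably equivalent in the ε-calculus, with or without extensionality, are related by $\equiv$. In particular, Bernays' definitions are sound for $\equiv$.

### 2.2 Least Solutions as the Main Tool

**Theorem 2.1.** *Let $R$ be a formula without quantifiers and without ε, and let $z_1,\ldots,z_r$ be distinct variables. Call the other variables of $R$ its parameters. There are quantifier-free terms $T_1,\ldots,T_r$, in which only parameters occur free, with the following properties.*

1. *In every ordered structure, and for all values of the parameters for which $R$ has a solution in $z_1,\ldots,z_r$, the tuple $(T_1,\ldots,T_r)$ denotes the lexicographically least solution.*
2. *$|T_j|\le(3r|R|^2)^r$ and $\operatorname{dp}(T_j)\le 2r$ for all $j$.*

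**Proof of Theorem 2.1.** For an $r$-tuple $V$ of terms, write $R(V)$ for $R\{z_1\mapsto V_1,\ldots,z_r\mapsto V_r\}$. Write $V[i\mapsto u]$ for $V$ with its $i$-th entry replaced by $u$.

By downward induction on $X\subseteq[r]$ we define an $r$-tuple $T^X$ of terms. Its free variables are parameters or variables $z_l$ with $l\in X$. For $j\in X$, set $T^X_j:=z_j$. For $j\notin X$, write $Y:=X\cup\{j\}$ and set

$$T^X_j\;:=\;\varepsilon z_j.\,\Big(R(T^Y)\;\wedge\bigwedge_{i<j,\;i\notin X}R\big(T^Y[i\mapsto u_i]\big)\Big),$$

where

$$u_i\;:=\;\varepsilon z_i.\;R\big(T^Y_1,\ldots,T^Y_{i-1},\;z_i,\;T^{X\cup\{i\}}_{i+1},\ldots,T^{X\cup\{i\}}_r\big).$$

Note that $z_i$ is not free in $T^Y$. We call the conjunct with index $i$ the *$i$-th check*. Finally, set $T_j:=T_j^\emptyset$.

Fix an ordered structure and values of the parameters. Given values for the $z_l$ with $l\in X$, an *extension* is a solution of $R$ that has these values at the positions in $X$. We show by downward induction on $X$:

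> If there is an extension, then $T^X$ denotes the lexicographically least extension $c$.

This is trivial for $X=[r]$. Otherwise, let $j\notin X$, and give $z_j$ a value $b$. If no extension has $j$-th entry $b$, then $R(T^Y)$ is false. If some extension does, then by the induction hypothesis $T^Y$ denotes the least such extension $t$, and $R(T^Y)$ is true. Claims 1 and 2 refer to this second case.

*Claim 1: If $i<j$, $i\notin X$, and $t$ agrees with $c$ at all positions below $i$, then $u_i$ denotes $c_i$.*

*Proof of Claim 1.* The least extension with $i$-th entry $c_i$ is $c$ itself. So, for $z_i=c_i$, the tuple $T^{X\cup\{i\}}$ denotes $c$ by the induction hypothesis. The argument tuple in the definition of $u_i$ then also denotes $c$, and the body of $u_i$ is true.

Conversely, suppose the body is true for $z_i=b'$. Then its argument tuple denotes an extension that agrees with $c$ below $i$ and has $i$-th entry $b'$. The minimality of $c$ gives $c_i\le b'$. Q.e.d. (Claim 1)

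*Claim 2: Under the hypotheses of Claim 1, the $i$-th check is true if and only if $t_i=c_i$.*

*Proof of Claim 2.* By Claim 1, the check says that $t[i\mapsto c_i]$ is a solution. This is true if $t_i=c_i$. Conversely, if it is true, then $t[i\mapsto c_i]$ is an extension with $j$-th entry $b$. The minimality of $t$ gives $t_i\le c_i$, and the minimality of $c$ gives $c_i\le t_i$. Q.e.d. (Claim 2)

The tuples $t$ and $c$ agree at all positions in $X$. By Claim 2 and induction on $i$, all checks are true if and only if $t$ agrees with $c$ below $j$. Hence the body of $T^X_j$ is true for $b=c_j$, where $t=c$. Whenever it is true for some $b$, the minimality of $c$ gives $c_j\le t_j=b$. Thus $T^X_j$ denotes $c_j$. This completes the induction and proves item 1.

For item 2, let $L\geq 1$ bound the lengths of the entries of all $T^Z$ with $|Z|=|X|+1$. Then $|u_i|\le 2|R|L$. Each of the at most $r$ conjuncts in $T^X_j$ has length at most $2|R|^2L$, so $|T^X_j|\le3r|R|^2L$. The ε-depth grows by at most $2$ in this step. There are $r$ steps. **Q.e.d. (Theorem 2.1)**

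**Corollary 2.2.** *$B_n$ is $\equiv$-equivalent to a formula built from variables, $P$, $\wedge$, and ε, which has ε-depth at most $2n$ and at most $n\,2^n(n!)^2$ atoms.*

**Proof of Corollary 2.2.** Take $P(T_1,\ldots,T_n)$ for $R=P(z_1,\ldots,z_n)$. It is true if $P$ is non-empty, by Theorem 2.1, and false otherwise.

Let $p_m$ be the maximal number of atoms in an entry of $T^X$ with $|X|=n-m$. Then $p_1=1$. For $m\ge2$, the first conjunct and each $u_i$ have at most $1+(m-1)p_{m-1}$ atoms. Each of the at most $m-1$ checks has at most $2+(2m-3)p_{m-1}$ atoms. So

$$p_m\le 2m-1+2(m-1)^2p_{m-1}\le2m^2p_{m-1}.$$

The total is at most $1+np_n\le n\,2^n(n!)^2$. **Q.e.d. (Corollary 2.2)**

## 3 The Concrete Translation

In §§3.1–3.4 we fix $N\ge2$ and a finite signature without function symbols. The arities of its predicate symbols sum to at most $N$, and the largest arity is $r\ge1$. Function symbols return in §3.5. All constants hidden in $O(\cdot)$ are absolute.

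### 3.1 Identity and Ordering

Let $D(x,y,z_1,\ldots,z_r)$ be the disjunction of the formulas

$$\neg\big(P(z_1,\ldots,z_{i-1},x,z_{i+1},\ldots,z_k)\Leftrightarrow P(z_1,\ldots,z_{i-1},y,z_{i+1},\ldots,z_k)\big),$$

taken over all predicate symbols $P$, of arity $k$, and all $i\in[k]$. It contains no ε and has length $N^{O(1)}$. Moreover, $D(a,a,\bar c)$ is always false.

An ordered structure is *reduced* if for all $a\ne b$ there is a tuple $\bar c$ with $D(a,b,\bar c)$.

**Lemma 3.1.** *If two formulas agree in all reduced ordered structures under all assignments, then they are $\equiv$-equivalent.*

**Proof of Lemma 3.1.** In a given ordered structure, write $a\approx b$ if $D(a,b,\bar c)$ is false for all $\bar c$. This is an equivalence relation. Changing one argument at a time shows that it respects all predicates.

Form the quotient structure, order its classes by their least members, and take the class of $d$ as default element. The quotient map preserves the values of all terms and the truth values of all formulas, by induction on expressions. In the case of $\varepsilon x.\,A$, the set defined by $A$ is a union of classes by the induction hypothesis. If it is non-empty, its least element lies in the least of these classes. If it is empty, both structures use their default elements.

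In particular, the map preserves $D$, so the quotient is reduced. The lemma follows. **Q.e.d. (Lemma 3.1)**

*From now on, up to the end of §3.4, all structures are reduced.*

Apply Theorem 2.1 to $D$, with parameters $x,y$, and call the resulting tuple of terms $\bar W(x,y)=(W_1(x,y),\ldots,W_r(x,y))$. Then

$$D(a,b,\bar W(a,b))\text{ is true}\quad\text{if and only if}\quad a\ne b.\tag{1}$$

Choose a predicate symbol $P$ of positive arity, and introduce these abbreviations:

$$\begin{aligned}
\mathsf d&:=\varepsilon x.\,\big(P(x,\ldots,x)\wedge\neg P(x,\ldots,x)\big),\\
x\doteq y&:=\neg D(x,y,\bar W(x,y)),\\
x\preceq y&:=x\doteq\varepsilon v.\,(v\doteq x\vee v\doteq y),\\
x\prec y&:=\neg\,(y\preceq x).
\end{aligned}$$

They define $d$, identity, $\le$, and $<$, respectively. The term $\mathsf d$ has length $O(r)$ and ε-depth $1$.

Call a quantifier-free expression *small* if it has length $N^{O(r)}$ and ε-depth $O(r)$. The terms $W_i$ are small by Theorem 2.1. Smallness is preserved by a bounded number of successive operations of the following kinds:

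- substituting small terms into a small expression;
- forming an ε-term;
- forming a Boolean combination of length $N^{O(r)}$ of small formulas;
- applying one of Bernays' definitions, which takes length $\ell$ to at most $\ell(\ell+2)$ and ε-depth $k$ to at most $2k+1$.

So the abbreviations above are small. When we write ordinary quantifiers in the definition of a small expression, they are understood to be eliminated by Bernays' definitions. Their nesting will always be bounded by an absolute constant.

The formulas $\doteq$ and $\preceq$ are too long to be applied, at every quantifier, to terms containing the scope of that quantifier. Such terms will be inserted only into the short formula $D$.

### 3.2 Bounded Quantifiers

For a formula $G$ and a term $c$ in which $v$ is not free, set

$$\langle\exists v\le c\rangle\,G\;:=\;\neg D\Big(\varepsilon v.\big((G\wedge v\preceq c)\vee v\doteq c\big),\;\;\varepsilon v.\,(G\wedge v\preceq c),\;\;\bar W(c,\mathsf d)\Big).$$

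This formula contains at most $|D|$ copies of $G$, each under one additional ε. Nothing is substituted into these copies.

**Lemma 3.2.** *If $c$ denotes an element different from $d$, then $\langle\exists v\le c\rangle\,G$ is true if and only if some $v\le c$ satisfies $G$.*

**Proof of Lemma 3.2.** If such a $v$ exists, both ε-terms denote the least one, and so $D$ is false. Otherwise they denote $c$ and $d$, and $D$ is true by (1). **Q.e.d. (Lemma 3.2)**

### 3.3 A Definable Δ-System

Set $M^-:=M\setminus\{d\}$. A set $Z\subseteq M^-$ is *cofinal* if for every $v\in M^-$ there is a $u\in Z$ with $v\le u$. It is *bounded* if there is a $c\in M^-$ with $u\le c$ for all $u\in Z$. A set that is not cofinal is bounded.

We write $\forall^-$ and $\exists^-$ for quantifiers relativized to $M^-$ by the formula $\neg(v\doteq\mathsf d)$.

**Lemma 3.3.** *There are small terms $f_0(v),\ldots,f_r(v)$ such that the following hold whenever $M^-\neq\emptyset$.*

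1. *$D(f_0(v),d,f_1(v),\ldots,f_r(v))$ is true for all $v\in M^-$.*
2. *As a function on $M^-$, each $f_i$ is constant or has only bounded fibres.*
3. *As a function on $M^-$, $f_0$ has only bounded fibres.*

**Proof of Lemma 3.3.** Write $w_i(u)$ for $W_i(u,\mathsf d)$. For $J\subseteq[r]$, set

$$\begin{aligned}
U_J(p,u)&:=\neg(u\doteq\mathsf d)\wedge\bigwedge_{i\in J}w_i(u)\doteq w_i(p),\\
C_J(p)&:=\forall^-v.\,\exists u.\,\big(v\preceq u\wedge U_J(p,u)\big).
\end{aligned}$$

Thus $C_J(p)$ says that cofinally many $u$ agree with $p$ under all $w_i$ with $i\in J$.

List the subsets of $[r]$ in an order of non-increasing cardinality, and set

$$\begin{aligned}
U(u)&:=\bigvee_{J}\Big(\big(\exists p.\,C_J(p)\big)\wedge\bigwedge_{J'\text{ before }J}\neg\big(\exists p.\,C_{J'}(p)\big)\wedge U_J\big(\varepsilon p.\,C_J(p),\,u\big)\Big),\\
f_0(v)&:=\varepsilon u.\,\big(U(u)\wedge v\preceq u\big),\\
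f_i(v)&:=w_i(f_0(v))\qquad\text{for }i\in[r].
\end{aligned}$$

The Boolean combination in $U$ has length $O(4^r)$ in its small constituents. The number of successive operations is bounded, so all these expressions are small.

Assume $M^-\ne\emptyset$. As $C_\emptyset(p)$ is true, there is a first $J$ in the list for which $C_J$ has a witness. Let $p$ be its least witness. Then $U$ defines the cofinal set $\{u:U_J(p,u)\}\subseteq M^-$, which we also call $U$.

*Claim: For every $i\in[r]\setminus J$ and every $y\in M$, the set $Z:=\{u\in U: w_i(u)=y\}$ is bounded.*

*Proof of the Claim.* Otherwise $Z$ is cofinal, and we can pick $p'\in Z$. Then $U_{J\cup\{i\}}(p',u)$ holds exactly for $u\in Z$, so $C_{J\cup\{i\}}(p')$ is true. But $J\cup\{i\}$ comes before $J$ in the list, a contradiction. Q.e.d. (Claim)

For $v\in M^-$ we have $v\le f_0(v)\in U$, because $U$ is cofinal. Since $f_0(v)\ne d$, item 1 follows from (1).

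A non-empty fibre of $f_0$ is bounded by the value that $f_0$ takes on it. This gives item 3.

For $i\in J$, the function $f_i$ has the constant value $w_i(p)$. For $i\in[r]\setminus J$, the equation $f_i(v)=y$ implies $v\le f_0(v)\in Z$, with $Z$ as in the Claim. So every bound for $Z$ bounds the fibre of $f_i$ over $y$. This gives item 2. **Q.e.d. (Lemma 3.3)**

### 3.4 Unbounded Quantifiers

For $i=0,\ldots,r$, define the small expressions

$$\begin{aligned}
\mathit{Bd}_i&:=\forall y.\,\exists^-c.\,\forall^-v.\,\big(f_i(v)\doteq y\Rightarrow v\preceq c\big),\\
b_i(y)&:=\varepsilon c.\,\Big(\neg(c\doteq\mathsf d)\wedge\forall^-v.\,\big(f_i(v)\doteq y\Rightarrow v\preceq c\big)\Big),\\
k_i&:=f_i\big(\varepsilon v.\,\neg(v\doteq\mathsf d)\big).
\end{aligned}$$

Suppose $M^-\ne\emptyset$. If $\mathit{Bd}_i$ is true, then $b_i(y)$ lies in $M^-$ and bounds the fibre of $f_i$ over $y$. If $\mathit{Bd}_i$ is false, then $f_i$ has the constant value $k_i$ on $M^-$, by Lemma 3.3.

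Now let $S$ be a quantifier-free formula, and write $S(t)$ for $S\{x\mapsto t\}$. With fresh variables $y,v,v'$, set

$$\begin{aligned}
H_i&:=\langle\exists v\le b_i(y)\rangle\Big(S(v)\wedge f_i(v)\doteq y\wedge\neg\langle\exists v'\le b_i(y)\rangle\big(S(v')\wedge v'\prec v\big)\Big),\\
s_i&:=\varepsilon y.\,\Big((\mathit{Bd}_i\wedge H_i)\vee(\neg\mathit{Bd}_i\wedge y\doteq k_i)\Big),\\
\mathrm{Ex}_x[S]&:=S(\mathsf d)\vee D(s_0,\mathsf d,s_1,\ldots,s_r).
\end{aligned}$$

**Lemma 3.4.** *For every quantifier-free $S$, we have $\mathrm{Ex}_x[S]\equiv\exists x.\,S$. Moreover,*

$$|\mathrm{Ex}_x[S]|\le N^{O(1)}|S|+N^{O(r)},\qquad\operatorname{dp}(\mathrm{Ex}_x[S])\le\max\{\operatorname{dp}(S)+3,\;O(r)\}.$$

**Proof of Lemma 3.4.** By Lemma 3.1 it suffices to consider a reduced structure. Fix an assignment.

If $S(d)$ is true, both formulas are true. So assume that $S(d)$ is false. If $M^-=\emptyset$, then $D$ is false on all tuples, and both formulas are false. So assume also that $M^-\neq\emptyset$.

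*Case 1: No element satisfies $S$.* By Lemma 3.3(3), $\mathit{Bd}_0$ is true. By Lemma 3.2, $H_0$ is false for every $y$. Hence $s_0$ denotes $d$. As $D(d,d,\bar c)$ is false for all $\bar c$, the formula $\mathrm{Ex}_x[S]$ is false.

*Case 2: There is a least element $a$ satisfying $S$.* Then $a\in M^-$. We show that $s_i$ denotes $f_i(a)$ for every $i$.

If $\mathit{Bd}_i$ is false, then $s_i$ denotes $k_i=f_i(a)$. If $\mathit{Bd}_i$ is true, then $b_i(y)\ne d$ for every $y$, so Lemma 3.2 applies to both bounded quantifiers in $H_i$. For $v\le b_i(y)$, the negated inner quantifier says that no element below $v$ satisfies $S$. Hence $H_i$ is true if and only if

$$a\le b_i(y)\quad\text{and}\quad f_i(a)=y.$$

The second condition implies the first, because $b_i(y)$ bounds the fibre over $y$. So $f_i(a)$ is the only value of $y$ satisfying the body of $s_i$.

By Lemma 3.3(1), $\mathrm{Ex}_x[S]$ is now true.

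For the bounds, count the copies of $S$. Each $s_i$ contains at most $|D|(1+|D|)$ of them. So $\mathrm{Ex}_x[S]$ contains at most $1+|D|^2(1+|D|)=N^{O(1)}$ copies. Each lies under at most three ε-symbols, and is unchanged except for the renaming of $x$. The one exception is $S(\mathsf d)$, which has length $O(r)|S|$ and ε-depth at most $\operatorname{dp}(S)+1$. If every copy is replaced by a single symbol, what remains is small. **Q.e.d. (Lemma 3.4)**

### 3.5 On the Length of the Translation

**Theorem 3.5.** *Let $F$ be an ε-free first-order formula of length $N\ge2$ and quantifier depth $q$, over any signature. Suppose that each atom of $F$ contains at most $r$ distinct variables, where $r\ge1$. Then one can construct a quantifier-free formula $F^*\equiv F$, using only the predicate and function symbols of $F$, with*

$$|F^*|\le N^{O(q+r)}\qquad\text{and}\qquad\operatorname{dp}(F^*)=O(q+r).$$

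*In particular, $F$ has such an equivalent of length $2^{O(N\log N)}$ and ε-depth $O(N)$.*

**Proof of Theorem 3.5.** If no atom contains a variable, simply delete the quantifiers. Otherwise, take $r$ to be as small as possible.

Replace each atom of $F$ by a fresh predicate symbol applied to the distinct variables of that atom. The resulting formula $F_0$ has length at most $N$, and its signature is of the kind fixed at the beginning of §3.

Translate the subformulas $H$ of $F_0$ to formulas $H^\circ$ as follows. Leave atoms unchanged, commute with the connectives, and set

$$(\exists x.\,H)^\circ:=\mathrm{Ex}_x[H^\circ],\qquad\qquad(\forall x.\,H)^\circ:=\neg\,\mathrm{Ex}_x[\neg H^\circ].$$

By Lemma 3.4, $H^\circ\equiv H$. By the same lemma, there is an absolute constant $\gamma$ such that a quantifier step takes length $\ell$ to at most $N^\gamma\ell+N^{\gamma r}$, and ε-depth $m$ to at most $\max\{m+3,\gamma r\}$. For $H$ of quantifier depth $k$, structural induction gives

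$$|H^\circ|\le|H|\cdot N^{\gamma(k+r)},\qquad\qquad\operatorname{dp}(H^\circ)\le\gamma r+3k.$$

Obtain $F^*$ from $F_0^\circ$ by replacing each fresh predicate symbol by the atom it stands for, with the arguments substituted for its variables. In any ordered structure for $F$, interpret the fresh symbols by these atoms. Then $F$, $F_0$, $F_0^\circ$, and $F^*$ have the same truth value.

This last replacement does not increase the ε-depth. Atoms in $F_0^\circ$ are nested to depth at most $\operatorname{dp}(F_0^\circ)+1$, and each level of nesting multiplies the length by at most $N$. Thus

$$|F^*|\le|F_0^\circ|\cdot N^{\operatorname{dp}(F_0^\circ)+1}=N^{O(q+r)}.$$

Finally, $q,r\le N$. **Q.e.d. (Theorem 3.5)**

## 4 Lower Bounds

In this section, *equality-free* means that no predicate symbol is required to denote identity. Apart from this, the formulas may contain any additional function and predicate symbols.

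### 4.1 Arbitrary Translations

**Theorem 4.1.** *Let $n\ge1$, and let $G$ be quantifier-free and equality-free with $G\equiv B_n$. Then $P$ occurs in $G$ at least*

$$\sum_{j=0}^n\frac{n!}{j!}=\lfloor e\cdot n!\rfloor$$

*times. In particular, this holds if $G\Leftrightarrow B_n$ is provable in the ε-calculus, with or without extensionality.*

**Proof of Theorem 4.1.** We use two ordered structures $\mathcal M_0$ and $\mathcal M_1$. Both have the domain $\{0,\ldots,n\}$, the usual ordering, and the default element $0$. In both, all function symbols have the constant value $0$, and all predicate symbols other than $P$ are false everywhere. The predicate $P$ is empty in $\mathcal M_0$. In $\mathcal M_1$ it holds of $(1,\ldots,n)$ only.

A quantifier-free formula is a Boolean combination of its *surface atoms*, that is, of its atoms outside all ε-terms. If it takes different truth values in two evaluations, then some surface atom is true in one of them.

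Set $a_n:=1$, and $a_k:=1+(n-k)\,a_{k+1}$ for $0\le k<n$.

*Claim: Let $0\le k\le n$. Suppose a quantifier-free atom is true in $\mathcal M_1$ under an assignment $\delta$ that takes at most $k$ different non-zero values. Then $P$ occurs in the atom at least $a_k$ times.*

*Proof of the Claim.* The atom has the form $P(t_1,\ldots,t_n)$, where $t_i$ denotes $i$. This settles $k=n$. We proceed by downward induction on $k$.

At least $n-k$ of the numbers $i\in[n]$ are not values of $\delta$. For such an $i$, the term $t_i$ is not a variable. As its value is not $0$, it does not begin with a function symbol. So $t_i=\varepsilon x.\,A$ for some $A$.

Since $t_i$ denotes $i\neq0$, the formula $A$ is true under $\delta[x\mapsto i]$ and false under $\delta[x\mapsto0]$. Hence some surface atom of $A$ is true under one of these two assignments. Each of them takes at most $k+1$ non-zero values. By the induction hypothesis, $P$ occurs at least $a_{k+1}$ times in $t_i$. Summing over these $i$, and counting the leading $P$, gives $a_k$. Q.e.d. (Claim)

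Assign $0$ to all variables. Then $G$ is false in $\mathcal M_0$ and true in $\mathcal M_1$. No atom is true in $\mathcal M_0$, so some surface atom of $G$ is true in $\mathcal M_1$. By the Claim, it contains at least

$$a_0=1+n+n(n-1)+\cdots+n!$$

occurrences of $P$. **Q.e.d. (Theorem 4.1)**

### 4.2 Explicit Definitions

The formula $\mathrm{Ex}_x[S]$ is not an explicit definition in the sense of Hilbert and Bernays, because it depends on the whole signature. Some departure from their format is necessary.

Let $A$ be a unary formula variable, interpreted like a predicate symbol. An *explicit definition of $\exists$* is a closed, quantifier-free, equality-free formula $K$ with $K\equiv\exists x.\,A(x)$. It is applied by rewriting $\exists x.\,S$ to $K\{A\mapsto\lambda x.\,S\}$. Set

$$o_0:=1,\qquad o_{k+1}:=o_k(o_k+1).$$

Then $o_n\ge2^{2^{n-1}}$ for $n\ge1$.

**Theorem 4.2.** *For every explicit definition of $\exists$, innermost elimination of the quantifiers of $B_n$ yields a formula with at least $o_n$ occurrences of $P$. Bernays' definition yields exactly $o_n$.*

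**Proof of Theorem 4.2.** The proof of Theorem 4.1 for $n=1$ shows that $K$ contains an atom $A(t)$ in which $t$ contains a further atom $A(t')$.

Let $S_k$ be the result of eliminating the $k$ innermost quantifiers, starting from $S_0=P(x_1,\ldots,x_n)$. We show that $P$ and each of $x_1,\ldots,x_{n-k}$ occur at least $o_k$ times in $S_k$. This is clear for $k=0$.

In the next step, $A(t)$ becomes a copy of $S_k$ in which each of the at least $o_k$ occurrences of $x_{n-k}$ is replaced by an instance of $t$. Because of $A(t')$, each of these instances contains another instance of $S_k$. So $P$ and each remaining variable occur at least $o_k+o_k^2$ times in $S_{k+1}$.

For Bernays' definition $K=A(\varepsilon x.\,A(x))$, all these counts are exact. **Q.e.d. (Theorem 4.2)**

## 5 Conclusion

Theorems 3.5 and 4.1 determine the cost of eliminating quantifiers without equality under the least-element reading of ε. Over signatures of unbounded arity, the worst-case length of a shortest quantifier-free equivalent of an ε-free formula of length $N$ is $2^{\Theta(N\log N)}$. The normal form of [Wirth, 2016] is doubly exponential, and by Theorem 4.2 another explicit definition of the quantifier cannot repair this.

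We have not determined the constant in the exponent. For $B_n$, the least number of atoms lies between $\lfloor e\cdot n!\rfloor$ and $n\,2^n(n!)^2$.

Nor have we settled the case of arbitrary choice functions. There our lower bound remains valid, but our upper bound depends on the ordering, already in Theorem 2.1. A lower bound above $2^{O(N\log N)}$ for Hilbert's equality-free calculus would therefore have to use interpretations of ε that do not select least elements.
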